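\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lap}{\mathrm{Lap}}

\title{Sharp Thresholds for Private Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much privacy a cost-function prediction market can offer while keeping its worst-case loss bounded. Cummings, Pennock, and Vaughan proved that if the market maker's noise is independent of the latest trade, then bounded loss rules out $\eps(t)$-differential privacy over the first $t$ trades whenever $e^{\eps(t)}=O(t)$. They asked whether $\eps(t)=m\ln t$ is achievable for some $m>1$, and suggested that the independence assumption is unnecessary. We settle both points. Under their assumption, a smooth market for $d$ securities can have bounded loss if and only if $\sum_t e^{-2\eps(t)/(d+2)}$ converges, and the partial sums of this series give the optimal loss up to constants. For one security, the answer to their question is therefore yes exactly when $m>3/2$. We then show that their theorem fails without the assumption. For a class of single-security cost functions that includes the logarithmic market scoring rule, bounded loss is achievable if and only if $\eps(t)=\Omega(\ln t)$, with an arbitrarily small constant. The same construction has loss $O(1+\ln T/\eps)$ over $T$ trades at a fixed privacy level $\eps$, charges no fees, and is optimal for $\eps\ge T^{-1/3}$.
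\end{abstract}

\section{Introduction}

A prediction market is useful because its price responds to trades. For the same reason, the price exposes the people who trade. In a cost-function market \citep{H03,ACV13}, two consecutive prices typically determine the trade made between them, and so reveal what that trader believes. The operator can blur this record by pricing from a noisy version of the market state. Noise creates mispricing, however, and traders who correct the mispricing are paid out of the operator's pocket.

\citet{CPV16} made this conflict precise. They studied a \emph{noisy cost-function market maker} that runs indefinitely and is $\eps(t)$-differentially private over its first $t$ trades. Their main result (Theorem 4 of their paper) assumes that each new noise term is independent of the trade just made, and states that a market maker with bounded loss cannot have $e^{\eps(t)}=O(t)$. They left open whether $e^{\eps(t)}=t^m$ is possible for any $m>1$. They also expected the result to extend to several securities and to survive the removal of the independence assumption, and asked whether a minimum unit of purchase could circumvent it.

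We first find the exact form of their theorem. With trade-independent noise and $d$ securities, the worst-case loss after $T$ trades is at least of order $\sum_{t<T}e^{-2\eps(t)/(d+2)}$, and this is attained whenever prices are Lipschitz in the state. For one security the impossible range grows from $e^{\eps(t)}=O(t)$ to $e^{\eps(t)}=O(t^{3/2})$, and every larger exponent is achievable. In the range covered by the earlier theorem, the loss is $\Omega(T^{1/3})$. The improvement comes from comparing a trader's action with a continuum of alternatives, where the earlier proof uses one. If only whole shares may be traded, the continuum disappears, and we show that the critical exponent is exactly $1$.

We next let the noise depend on the trades in any way. Here the expected extension turns out to be false. For the logarithmic market scoring rule and similar cost functions, and for \emph{every} $c>0$, we construct a noisy cost-function market maker with bounded loss and $\eps(t)=c\ln t$. We also prove, with no assumption on the noise, that logarithmic growth is necessary. For a known horizon $T$ and a fixed $\eps\ge T^{-1/3}$, the two arguments show that the optimal loss is $\Theta(1+\ln T/\eps)$.

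Private cost-function markets were introduced by \citet{WFA15}, building on private counters \citep{DNPR10,CSS11}. The closest work after \citet{CPV16} is that of \citet{FW18}, who leave the model by charging a fee on every trade. At constant $\eps$ they obtain loss $O(\log^2T)$ for a known horizon, and bounded loss by letting liquidity grow. Their prices also track the noiseless prices, a guarantee we do not pursue. Their results do not determine what is possible without fees, which is our subject. Privacy has been studied in other market models as well, including constant function market makers \citep{CAE22} and Bayesian market makers \citep{N26}. We borrow several ideas. The target strategy is due to \citet{CPV16}. \citet{GV12} showed that the optimal variance of additive noise for a single query is $\Theta(e^{-2\eps/3})$ for large $\eps$, and our noise in Section~\ref{sec:indep} is a simplified version of their staircase distributions \citep[see also][]{GV13}. What we add there is that no dependence on the history of the market can do better. Section~\ref{sec:dep} uses a packing argument in the style of \citet{DNPR10}, the private partitioning of streams of \citet{DNRR15}, and the notion of a price impact that is partly temporary \citep{OW13}.

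\section{Tools from Private Streaming}
\label{sec:prelims}

A streaming algorithm first publishes $y_1$. In each round $t=1,2,\ldots$ it receives an input $x_t$ and publishes $y_{t+1}$. It is specified by the conditional law of $y_{t+1}$ given $x_1,\ldots,x_t$ and $y_1,\ldots,y_t$. All sets and maps below are Borel, and $\eps:\{1,2,\ldots\}\to[0,\infty)$ is nondecreasing. We use the version of differential privacy \citep{DMNS06} in which the guarantee may weaken with time.

\begin{mydef}[Privacy for streams \citep{CSS11,CPV16}]
\label{def:dp}
An algorithm is \emph{$\eps(t)$-differentially private} if, for all fixed streams $\x,\x'$ that differ in one round, all $t$, and all sets $\cS$,
\[
\Pr\nolimits_{\x}[(y_1,\ldots,y_{t+1})\in\cS]\le e^{\eps(t)}\Pr\nolimits_{\x'}[(y_1,\ldots,y_{t+1})\in\cS].
\]
\end{mydef}

Traders react to prices, so we also need inputs that depend on earlier outputs. A \emph{simple strategy} $\s$ chooses $x_t=s_t(y_1,\ldots,y_t)$, where each $s_t$ takes finitely many values. The following is a restricted form of the usual definition of privacy for adaptive inputs \citep{JRSS21}.

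\begin{mydef}[Adaptive privacy]
\label{def:adp}
An algorithm is \emph{adaptively $(\eps(t),\delta)$-private} if, for all simple strategies $\s,\s'$ whose maps differ in one round, all $t$, and all sets $\cS$,
\[
\Pr\nolimits_{\s}[(y_1,\ldots,y_{t+1})\in\cS]\le e^{\eps(t)}\Pr\nolimits_{\s'}[(y_1,\ldots,y_{t+1})\in\cS]+\delta.
\]
\end{mydef}

When $\delta=0$, adaptivity adds nothing, as observed by \citet{DMR+22}. The appendix has a proof for our setting.

\begin{lemma}
\label{lem:adaptive}
An $\eps(t)$-differentially private algorithm is adaptively $(\eps(t),0)$-private. For simple strategies that differ in at most $M$ rounds, the same inequality holds with the factor $e^{M\eps(t)}$.
\end{lemma}

When $\delta>0$, adaptive privacy is in general stronger than privacy for fixed streams \citep{DMR+22}. \citet{CPV16} state their definition for fixed streams, but their proof applies the privacy inequality to two strategies that react to the noisy state. We make this hypothesis explicit by using Definition~\ref{def:adp} whenever $\delta>0$.

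Our last tool is the basic estimate behind the sparse vector technique \citep[Section 3.6]{DR14}, also proved in the appendix. We write $\Lap(\beta)$ for the distribution with density $e^{-|z|/\beta}/(2\beta)$.

\begin{lemma}
\label{lem:svt}
Let $\rho,\nu_1,\ldots,\nu_\ell$ be independent $\Lap(\beta)$ variables and let $K,f_1,\ldots,f_\ell\in\R$. Say that test $i$ \emph{rings} if $f_i+\nu_i\ge K+\rho$. If every $f_i$ changes by at most $\Delta$, then the probability that no test rings, and the probability that only test $\ell$ rings, each change by a factor of at most $e^{3\Delta/\beta}$.
\end{lemma}

\section{Limits of Privacy with Trade-Independent Noise}
\label{sec:indep}

In this section we keep the assumption on the noise made by \citet{CPV16}, and find the exact trade-off between privacy and loss.

\subsection{Standard and noisy market makers}

There are $d$ securities. We identify an outcome with its payoff vector $\om$, which lies in a finite set $\Omega\subset\R^d$. We assume that the convex hull $\cP$ of $\Omega$ has nonempty interior, so that no security is redundant. A \emph{single binary security} is the case $\Omega=\{0,1\}$. A cost function $C:\R^d\to\R$ is \emph{standard} if it is convex and differentiable, the closure of its set of gradients is $\cP$, and its noiseless worst-case loss
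\[
B_0=\sup_{q\in\R^d,\ \om\in\Omega}\ \bigl(\om\cdot q-C(q)+C(0)\bigr)
\]
is finite \citep{ACV13}. The main example is the logarithmic market scoring rule (LMSR), which for one security is $C(q)=b\ln(1+e^{(q+a)/b})$. We write $|\cdot|$ for the Euclidean norm and $D_C(y,q)=C(y)-C(q)-\nabla C(q)\cdot(y-q)$ for the Bregman divergence.

\begin{mydef}[Noisy cost-function market maker \citep{CPV16}]
Fix a standard $C$ and a trade size limit $k>0$. A \emph{market maker} is a streaming algorithm whose inputs are trades $x_t\in\R^d$ with $|x_t|\le k$ and whose outputs are states $y_t\in\R^d$. The trader in round $t$ pays $C(y_t+x_t)-C(y_t)$ and later receives $\om\cdot x_t$. The noise is \emph{trade-independent} if the conditional law of
\[
z_t=y_{t+1}-y_t-x_t
\]
given $x_1,\ldots,x_t,y_1,\ldots,y_t$ does not depend on $x_t$.
\end{mydef}

In the notation of \citet{CPV16}, $y_t=q'_t=\sum_{\tau<t}x_\tau+\eta_t$ and $z_t=\eta_{t+1}-\eta_t$. Trade-independent noise may depend arbitrarily on all earlier trades and noise values.

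The loss in round $t$ is $\ell_t=\om\cdot x_t-C(y_t+x_t)+C(y_t)$, and the worst-case loss after $T$ rounds is
\[
W_T=\sup\ \E\Bigl[\sum_{t=1}^T\ell_t\Bigr].
\]
The supremum is over outcomes and over all strategies, simple or not and possibly randomized, that choose $x_t$ from the earlier trades and $y_1,\ldots,y_t$. Since a trade may be zero, $W_T$ is nondecreasing. The market maker has \emph{bounded loss} if $\sup_TW_T<\infty$. By linearity, $W_T$ also bounds the expected loss when $\om$ is replaced by any point of $\cP$.

\subsection{The exact threshold}

Our first main result is the following.

\begin{theorem}
\label{thm:indep}
Let $C$ be a standard cost function for $d$ securities, let $k>0$, and put
\[
S_T=\sum_{t=1}^Te^{-2\eps(t)/(d+2)}.
\]
\begin{enumerate}[label=(\alph*)]
\item There is $c>0$, depending only on $C$ and $k$, such that for all $\delta\in[0,1)$, every adaptively $(\eps(t),\delta)$-private market maker with trade-independent noise has $W_{T+1}\ge c(1-\delta)S_T$ for all $T$.
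\item If $\nabla C$ is Lipschitz and $\eps(1)>0$, then some $\eps(t)$-differentially private market maker with trade-independent noise has $W_T\le B_0+c'S_T$ for all $T$, where $c'$ depends only on $C$, $k$, and $\eps(1)$.
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{lem:adaptive}, this gives a characterization.

\begin{corollary}
Suppose that $\nabla C$ is Lipschitz and $\eps(1)>0$. With trade-independent noise, bounded loss is compatible with $\eps(t)$-differential privacy if and only if $\sum_te^{-2\eps(t)/(d+2)}<\infty$. The same holds for adaptive $(\eps(t),\delta)$-privacy with any $\delta<1$. In particular, $\eps(t)=m\ln(t+1)$ is achievable if and only if $m>1+d/2$.
\end{corollary}

To see where the exponent comes from, consider a trader who keeps returning the state to a fixed target. She earns roughly the square of each noise step. Suppose that a typical step has length about $r$. She could have aimed at any of about $r^{-d}$ other disjoint balls of radius $r$, and privacy forces the next state to fall in each of them with probability about $e^{-\eps}$. Her profit per round is thus at least of order $r^2+e^{-\eps}r^{-d}$, which is smallest near $r=e^{-\eps/(d+2)}$.

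\begin{mydef}[Target strategy \citep{CPV16}]
The \emph{target strategy} for $q^*$ trades, at state $y$, the vector $x^*(y)$ of length $\min\{|y-q^*|,k\}$ that points from $y$ to $q^*$.
\end{mydef}

We need its profit to be quadratic even for very small displacements. Every standard cost function has a target with this property. The proof is in the appendix.

\begin{lemma}
\label{lem:profit}
There are $q^*\in\R^d$ and $\mu>0$ such that for all $y$,
\[
\nabla C(q^*)\cdot x^*(y)-C(y+x^*(y))+C(y)\ \ge\ \mu\min\{|y-q^*|,k\}^2.
\]
\end{lemma}

For the upper bound we use noise that meets the heuristic estimate above. It too is constructed in the appendix.

\begin{lemma}
\label{lem:noise}
For every $\eps_0>0$ there is $A=A(d,k,\eps_0)$ with the following property. For each $\eps\ge\eps_0$ there is a symmetric density $f_\eps$ on $\R^d$ with second moment at most $Ae^{-2\eps/(d+2)}$ such that $f_\eps(z)\le e^\eps f_\eps(z+v)$ whenever $|v|\le2k$.
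\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
(a) Take $q^*$ and $\mu$ from Lemma~\ref{lem:profit} and fix $\gamma>0$. Obtain a simple strategy $\s^*$ by rounding $x^*(y_t)$ to a finite net of the ball of radius $k$. Since $\nabla C$ is bounded, we can choose the net so that rounding moves a trade by at most $k/4$ and lowers the profit in Lemma~\ref{lem:profit} by at most $\gamma$. Probabilities below refer to $\s^*$. Put
\[
u_t=y_t-q^*,\qquad \alpha_t=\E\bigl[\min\{|u_t|/k,1\}^2\bigr].
\]
Evaluating the loss at $\nabla C(q^*)\in\cP$ gives
\begin{equation}
\label{eqn:profit}
W_{T+1}\ge\mu k^2\sum_{t=1}^{T+1}\alpha_t-(T+1)\gamma.
\end{equation}

Fix $t$, let $E$ be the event $|u_t|\le k/4$, and let $r=\frac18e^{-\eps(t)/(d+2)}$. On $E$ we have $|x_t|\le k/2$. For any $|v|\le k/2$, we therefore get another simple strategy by adding $v$ to the trade of round $t$ when $E$ occurs. The two strategies induce the same law on the history up to $y_t$. By trade independence they also induce the same conditional law on $z_t$. On $E$, the change thus translates the law of $u_{t+1}$ by $v$. Adaptive privacy yields
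\begin{equation}
\label{eqn:shift}
\Pr[E,\ |u_{t+1}|<rk]\le e^{\eps(t)}\Pr[|u_{t+1}+v|<rk]+\delta.
\end{equation}
By Markov's inequality, the left side is at least $1-16\alpha_t-r^{-2}\alpha_{t+1}$.

Now average \eqref{eqn:shift} over $v$ uniform in the shell $k/4\le|v|\le k/2$, which has at least half the volume of the ball of radius $k/2$. For a fixed $u$, the fraction of the shell with $|u+v|<rk$ is at most $2(2r)^d$. Since $r\le1/8$, the fraction is zero unless $|u|>k/8$. As $\Pr[|u_{t+1}|>k/8]\le64\alpha_{t+1}$, we obtain
\[
1-\delta\le16\alpha_t+\bigl(r^{-2}+128e^{\eps(t)}(2r)^d\bigr)\alpha_{t+1}
\le e^{2\eps(t)/(d+2)}(16\alpha_t+96\alpha_{t+1}).
\]
Dividing by the exponential and summing over $t\le T$ gives $(1-\delta)S_T\le112\sum_{t\le T+1}\alpha_t$. Substitute this in \eqref{eqn:profit} and let $\gamma\to0$. This proves (a) with $c=\mu k^2/112$.

(b) Let $y_1=0$ and $y_{t+1}=y_t+x_t+z_t$, where the $z_t$ are independent with densities $f_{\eps(t)}$ from Lemma~\ref{lem:noise}, taking $\eps_0=\eps(1)$. On a fixed stream the increments $y_{t+1}-y_t$ are independent. Changing $x_\tau$ with $\tau\le t$ changes only one of their densities, by a factor of at most $e^{\eps(\tau)}\le e^{\eps(t)}$. This proves privacy. For the loss, write
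\[
\ell_t=\bigl[\om\cdot(y_{t+1}-y_t)-C(y_{t+1})+C(y_t)\bigr]+\bigl[C(y_t+x_t+z_t)-C(y_t+x_t)-\om\cdot z_t\bigr].
\]
The first brackets telescope to at most $B_0$. The variable $z_t$ has mean zero and is independent of $y_t+x_t$. So if $\nabla C$ is $\Lambda$-Lipschitz, then
\begin{equation}
\label{eqn:walk}
W_T\le B_0+\frac\Lambda2\sum_{t=1}^T\E|z_t|^2,
\end{equation}
which is at most $B_0+\Lambda AS_T/2$.
\end{proof}

\subsection{Trading in whole shares}

\citet{CPV16} proposed a minimum unit of purchase as a possible way around their lower bound. It lowers the critical exponent from $3/2$ to $1$, but no further. As before, a trade may be zero.

\begin{theorem}
\label{thm:lots}
Consider a single binary security, a standard $C$, an integer $k\ge1$, and trades restricted to $\{-k,\ldots,k\}$. If a market maker with trade-independent noise has bounded loss and is adaptively $(\eps(t),\delta)$-private for some $\delta<1$, then $\sum_te^{-\eps(t)}<\infty$. Conversely, if this series converges, $\eps(1)>0$, and $C'$ is Lipschitz, then such a market maker exists with $\delta=0$.
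\end{theorem}

\begin{proof}
The cost $P(y)=C(y+1)-C(y)$ of one share is nondecreasing with limits $0$ and $1$, so $P(a)<P(a+1)$ for some $a$. Write these two values as $p^*-\chi$ and $p^*+\chi$, and let $Z=(a,a+2)$. Consider the strategy that buys one share when $y_t\le a$, sells one when $y_t\ge a+2$, and otherwise trades zero. Valued at $p^*$, each nonzero trade earns at least $\chi$. Bounded loss therefore implies that $b_t=\Pr[y_t\notin Z]$ is summable.

Modify the strategy in round $t$, on the event $y_t\in Z$, in two ways: by buying one share, and by selling one. Apply privacy to these two modifications and the event $\{y_t\in Z,\ y_{t+1}\in Z+1\}$. By trade independence, in terms of the original strategy the inequality reads
\[
\Pr[y_t\in Z,\ y_{t+1}\in Z]\le e^{\eps(t)}\Pr[y_t\in Z,\ y_{t+1}\in Z+2]+\delta.
\]
The sets $Z$ and $Z+2$ are disjoint, so $1-b_t-b_{t+1}\le e^{\eps(t)}b_{t+1}+\delta$. Hence $(1-\delta)e^{-\eps(t)}\le b_t+2b_{t+1}$, and the series converges.

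For the converse, repeat the proof of Theorem~\ref{thm:indep}(b) with the discrete staircase noise $\Pr[z_t=i]\propto\exp(-\eps(t)\lceil|i|/(2k)\rceil)$, $i\in\mathbb Z$. A shift by at most $2k$ changes these probabilities by a factor of at most $e^{\eps(t)}$. Moreover $\E z_t^2\le\sum_{l\ge1}4k(2kl)^2e^{-l\eps(t)}=O(e^{-\eps(t)})$, so \eqref{eqn:walk} gives bounded loss.
\end{proof}

\section{Private Market Making with Trade-Dependent Noise}
\label{sec:dep}

We now remove all assumptions on the noise. Throughout this section there is a single binary security.

With $\delta>0$ the problem degenerates, for the familiar reason that approximate privacy permits a random sample of the data to be revealed. Let $y_1=0$ and $y_{t+1}=y_t+\xi_tx_t$, where the $\xi_t$ are independent Bernoulli variables with mean $\delta$. Strategies that differ only in round $\tau$ produce the same states when $\xi_\tau=0$, so this market maker is adaptively $(0,\delta)$-private. Also $\delta\,\E[\ell_t]=\E[\om(y_{t+1}-y_t)-C(y_{t+1})+C(y_t)]$, so $W_T\le B_0/\delta$. We therefore concentrate on $\delta=0$.

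Call a standard $C$ \emph{regular} if $C''$ exists, is positive, and has a Lipschitz logarithm. LMSR is regular, since $|(\ln C'')'|\le1/b$. Our second main result is the following.

\begin{theorem}
\label{thm:dep}
Let $C$ be regular and let $k>0$.
\begin{enumerate}[label=(\alph*)]
\item An $\eps(t)$-differentially private market maker with bounded loss exists if and only if
\[
\liminf_{t\to\infty}\ \eps(t)/\ln t>0.
\]
\item Let $T\ge2$, and let $\eps(t)\equiv\eps\ge T^{-1/3}$ be constant. The infimum of $W_T$ over $\eps$-differentially private market makers is $\Theta(1+\ln T/\eps)$, with constants depending only on $C$ and $k$.
\end{enumerate}
The necessity in (a) and the lower bound in (b) hold for every standard $C$.
\end{theorem}

In particular $e^{\eps(t)}=t^c$ is achievable for every $c>0$, so the independence assumption cannot be dropped from the theorem of \citet{CPV16}.

\subsection{Limitations for arbitrary noise}

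If the loss is bounded, a trader who acts only on extreme prices must rarely have occasion to act. There is then a short window in which the price almost never becomes extreme. Yet a run of purchases in that window must make it extreme, so these few purchases are easy to detect.

\begin{lemma}
\label{lem:packing}
For every standard $C$ and $k>0$ there is $\sigma>0$ with the following property. For every $\eps(t)$-differentially private market maker and every $T$, the integer $M=\lfloor32W_T/\sigma\rfloor+1$ satisfies
\[
T\le M^2e^{M\eps(T)}\qquad\text{and}\qquad M\le48W_T/\sigma.
\]
\end{lemma}

\begin{proof}
The derivative $C'$ is continuous, so there are states $v_1<v_2<v_3$ with prices $1/4$, $3/4$, and $7/8$. Let $\sigma=\min\{k,(v_3-v_2)/2\}$ and $Z=(v_1-\sigma,v_2+\sigma)$. Buying $\sigma$ shares costs at most $\sigma/4$ below $Z$ and at most $7\sigma/8$ in $Z$. Selling $\sigma$ shares above $Z$ brings in at least $3\sigma/4$.

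If $y_1$ is above $Z$ with probability at least $1/2$, sell on that event and take $\om=0$. Otherwise buy on its complement and take $\om=1$. This shows $W_T\ge\sigma/16$, which gives the second inequality.

The first inequality is trivial if $M>T$, so assume $M\le T$. Let $\s$ buy $\sigma$ shares below $Z$, sell $\sigma$ shares above $Z$, and trade zero in $Z$. Let $N$ count the rounds $t\le T$ with $y_t\notin Z$. Valued at $1/2$, each of these rounds earns at least $\sigma/4$, so $\E_\s N\le4W_T/\sigma\le M/8$. The first $T$ rounds contain $\lfloor T/M\rfloor\ge T/(2M)$ disjoint windows of $M$ consecutive rounds. For one such window $I$, the event $F$ that $y_t\notin Z$ for some $t\in I$ therefore has
\[
\Pr\nolimits_\s[F]\le M^2/(4T).
\]

Let $\s'$ agree with $\s$ outside $I$. During $I$, let it buy $\sigma$ shares when $y_t\in Z$ and trade zero otherwise. Take $\om=1$ and stop at the end of $I$. The trades before $I$ earn at least $-(\sigma/4)\E_\s N\ge-W_T$ in expectation, and each purchase in $I$ earns at least $\sigma/8$. Hence
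\[
W_T\ge-W_T+(1-\Pr\nolimits_{\s'}[F])M\sigma/8,
\]
and so $\Pr_{\s'}[F]\ge1/2$. Lemma~\ref{lem:adaptive} now gives $1/2\le e^{M\eps(T)}M^2/(4T)$.
\end{proof}

\subsection{The multiscale market maker}

A trade $x$ at state $y$ costs $C'(y)x+D_C(y+x,y)$. The second term, the \emph{slippage}, is of order $x^2$. A market maker that moves its state by only a small fraction of each trade keeps most of the slippage and can spend it on noise, much as \citet{FW18} spend their fees.

Small trades pay very little slippage, so they must be hidden by small noise. We therefore sort trades by size into \emph{levels}, each with a secret buffer. A buffer is released, with noise on its own scale, when a private alarm indicates that it is full.

Buffering opens a second attack. A trader can leave a large purchase in its buffer, raise the price almost for free with tiny trades, and then sell. To prevent this, a buffer is also released whenever the price has drifted by an amount comparable to its scale. There may be no slippage to pay for the noise in such a release. We fund it by making part of the price impact temporary. Each level has an \emph{anchor}, the internal state after its last release, and the price overshoots in the direction away from each anchor. Resetting an anchor cancels its overshoot, and the market maker keeps what traders paid for it.

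We now give the details. By regularity, fix $\Gamma\ge1$ such that
\begin{equation}
\label{eqn:gamma}
C''(y)\le\Gamma C''(y')\quad\text{whenever }|y-y'|\le2k.
\end{equation}
Since $\int C''\le1$, this implies $C''\le\Gamma/k$. The market maker has a parameter $K\ge4$ and runs in \emph{blocks}. For a block of $n\ge2$ rounds, set
\[
\theta=\frac1{576\Gamma^2},\quad\lambda=\frac\theta K,\quad J=\lceil2\log_2n\rceil,\quad\beta=\frac K{8\Gamma^2J},\quad k_j=2^{1-j}k,\quad h_j=2\theta k_j.
\]
A trade $x$ has \emph{level} $j\in\{1,\ldots,J\}$ if $k_j/2<|x|\le k_j$. Trades with no level have size at most $k/n^2$. Given an internal state $w$ and anchors $\va=(a_1,\ldots,a_J)$, define the price
\[
p(w,\va)=C'(w)+\frac1J\sum_{j=1}^J\bigl(C'(w)-C'(a_j)\bigr).
\]
Algorithm~\ref{alg:multi} describes one block. All of its random draws are independent. The first block starts with $w=0$, and each later block inherits $w$.

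\begin{algorithm}[h!]
\caption{One block of the multiscale market maker (parameters: $C$, $k$, $K$, $n$)}
\label{alg:multi}
For every level $j$, set $a_j=w$ and $X_j=0$, and draw $\rho_j\sim\Lap(\beta)$. Then, in each round $t$ of the block:
\begin{enumerate}[itemsep=1pt]
\item Publish the state $y_t$ with $C'(y_t)=p(w,\va)$.
\item Receive $x_t$ and charge $C(y_t+x_t)-C(y_t)$. If $x_t$ has level $j$, add it to $X_j$.
\item For every $j$, draw $\nu\sim\Lap(\beta)$. Alarm $j$ \emph{rings} if $|X_j|/k_j+\nu\ge K+\rho_j$.
\item Let $m$ be the smallest level whose alarm rang, or $J+1$ if none did. In the last round of the block, let $m=1$ instead.
\item Set $j=J$. While $j\ge m$:
\begin{itemize}[itemsep=0pt]
\item \emph{release} level $j$: draw $\zeta\sim\Lap(\beta k_j)$, let $\hat X$ be the point of $[-2Kk_j,2Kk_j]$ nearest to $X_j+\zeta$, and add $\lambda\hat X$ to $w$;
\item replace $m$ by $\min\bigl(\{m\}\cup\{i:|w-a_i|>4h_i\}\bigr)$, and decrease $j$ by one.
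\end{itemize}
\item For every $j\ge m$, set $a_j=w$ and $X_j=0$, and redraw $\rho_j$.
\end{enumerate}
\end{algorithm}

The levels released in a round are exactly $m,\ldots,J$, where $m$ has its final value. The rounds in which level $j$ is released cut the block into \emph{level-$j$ periods}, each ending with such a round. The next lemma says that the algorithm is well defined and that little changes during a period. Its proof is in the appendix.

\begin{lemma}
\label{lem:invariants}
The following hold for all trades and all random draws.
\begin{enumerate}[label=(\roman*)]
\item In one round, the releases of levels $j,\ldots,J$ move $w$ a total distance of at most $2h_j$.
\item At the start of each round, $|w-a_j|\le4h_j$ for all $j$. The state $y_t$ exists, is unique, and satisfies $|y_t-w|\le k/2$.
\item From the start of a level-$j$ period until just after its level-$j$ release, $a_1,\ldots,a_j$ are constant, and $w,a_{j+1},\ldots,a_J$ stay within $6h_j$ of $a_j$.
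\end{enumerate}
\end{lemma}

\subsection{Privacy and loss}

A trade enters only one period of one level. The privacy loss therefore does not accumulate across levels. The appendix proves the following statement.

\begin{lemma}
\label{lem:privacy}
Changing one trade of a fixed stream, in a block with $J$ levels, changes the probability of any event determined by the published states by a factor of at most $\exp(64\Gamma^2J/K)$.
\end{lemma}

The main step is to show that the noise is almost entirely paid for. Fix an outcome $\om$ and put $\psi(w)=(C(w)-\om w)/\lambda$.

\begin{lemma}
\label{lem:loss}
There is an absolute constant $A_1$ such that, against any strategy, the total loss $L$ in a block satisfies
\[
\E[L]\le\E[\psi(w_{\mathrm{start}})-\psi(w_{\mathrm{end}})]+A_1kK/J^2.
\]
\end{lemma}

\begin{proof}
We use the potential
\[
\Psi=\psi(w)+\frac1{\lambda J}\sum_{i=1}^JD_C(w,a_i).
\]
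It equals $\psi(w)$ at both ends of the block, and Step 6 never increases it. As a function of $w$, it is $2C(w)/\lambda$ plus an affine function, and its derivative is $(p(w,\va)-\om)/\lambda$.

\medskip\noindent\emph{One period.}
Fix a level-$j$ period. Let $X$ be the sum of its level-$j$ trades and $V$ the sum of their absolute values. Let $\zeta$ and $\hat X$ be the values in its level-$j$ release, let $\tilde p$ be the value of $p(w,\va)$ just before that release, and let $H=C''(a_j)$.

Consider a level-$j$ trade $x_t$ in the period. By Lemma~\ref{lem:invariants}(ii), the segment from $y_t$ to $y_t+x_t$ lies within $2k$ of $a_j$. So \eqref{eqn:gamma} gives
\[
D_C(y_t+x_t,y_t)\ge\frac{Hx_t^2}{2\Gamma}\ge\frac{Hk_j|x_t|}{4\Gamma}.
\]
By Lemma~\ref{lem:invariants}(iii), each argument of $p$ that changes between this trade and the release stays in an interval of length $12h_j$ on which $C''\le\Gamma H$. In $p$, the coefficients of $C'(w)$ and the $C'(a_i)$ have total absolute value $3$. Hence
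\[
|C'(y_t)-\tilde p|\le36h_j\Gamma H=\frac{Hk_j}{8\Gamma}.
\]
Since $\ell_t=(\om-C'(y_t))x_t-D_C(y_t+x_t,y_t)$, the level-$j$ trades of the period cause a total loss of at most $(\om-\tilde p)X-Hk_jV/(8\Gamma)$.

The release increases $\Psi$ by
\[
(\tilde p-\om)\hat X+\frac2\lambda D_C(w+\lambda\hat X,w)\le(\tilde p-\om)\hat X+\lambda\Gamma H\hat X^2.
\]
From $|\hat X|\le\min\{|X|,2Kk_j\}+|\zeta|$ we get $\hat X^2\le4Kk_jV+2\zeta^2$. Also $4K\lambda\Gamma=4\theta\Gamma\le1/(16\Gamma)$. The loss on these trades plus the increase in $\Psi$ is therefore at most
\begin{equation}
\label{eqn:period}
(\tilde p-\om)\zeta+2\lambda\Gamma H\zeta^2+2|\hat X-X-\zeta|-\frac{Hk_jV}{16\Gamma},
\end{equation}
where we used $|\tilde p-\om|\le2$.

\medskip\noindent\emph{Summing over periods.}
There are at most $nJ$ possible releases, indexed by round and level. Whether a given one occurs, and its bounded quantities $\tilde p$ and $H$, are determined before its $\zeta$ is drawn. In the expected sum of \eqref{eqn:period} we may thus drop the first term, and replace $\zeta^2$ by $2\beta^2k_j^2$ in the second. Accordingly, define the \emph{charge} of round $t$ as
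\[
N_t=\sum_{j=m}^J4\lambda\Gamma\beta^2k_j^2C''(a_j),
\]
using the final value of $m$ and the anchors before Step 6. Define its \emph{credit} $R_t\ge0$ as the decrease of $\Psi$ in Step 6, plus the terms $Hk_jV/(16\Gamma)$ of the periods ending in round $t$. Trades with no level lose at most $k/n$ in total. Hence
\begin{equation}
\label{eqn:total}
\E[L+\Psi_{\mathrm{end}}-\Psi_{\mathrm{start}}]\le\frac kn+2\,\E\sum_{\text{releases}}|\hat X-X-\zeta|+\E\sum_t(N_t-R_t).
\end{equation}

\medskip\noindent\emph{The truncation error.}
Let $G$ be the event that all the variables $\rho_j$ and $\nu$ used by the alarms have absolute value at most $K/4$. There are at most $2nJ$ of them, and
\[
Je^{-K/(4\beta)}\le Je^{-2J}\le4^{-J}\le n^{-4}.
\]
So $G$ fails with probability at most $2n^{-3}$. At the start of a round, each buffer has either just been set to zero or had a silent alarm in the previous round. On $G$ it thus holds at most $\frac32Kk_j$ in absolute value, and after one more trade at most $\frac74Kk_j$, since $K\ge4$. Now
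\[
|\hat X-X-\zeta|\le\bigl(|X|-\tfrac74Kk_j\bigr)_++\bigl(|\zeta|-\tfrac14Kk_j\bigr)_+.
\]
The first terms vanish on $G$ and always sum to at most $nk$. Each second term has mean $\beta k_je^{-K/(4\beta)}\le kKe^{-K/(4\beta)}$. The expected sum over releases in \eqref{eqn:total} is therefore at most $2k/n^2+kK/n^3$.

\medskip\noindent\emph{Paying the charges.}
Consider a round whose final $m$ is at most $J$, and put $U=Kk_m^2C''(a_m)/\Gamma\le kK$. By Lemma~\ref{lem:invariants}(iii), $C''(a_j)\le\Gamma C''(a_m)$ for $j\ge m$. Summing a geometric series,
\[
N_t\le\tfrac{16}3\lambda\Gamma^2\beta^2k_m^2C''(a_m)\le\theta U/J^2.
\]
Suppose that $G$ holds and that the round is not the last. There are two cases.

If $m$ kept its value from Step 4, then alarm $m$ rang. The level-$m$ period thus has $V\ge|X|\ge Kk_m/2$, and $R_t\ge U/32\ge N_t$.

Otherwise $m$ received its final value in Step 5, at a moment when $|w-a_m|>4h_m$. By Lemma~\ref{lem:invariants}(i) and (iii), we have $2h_m\le|w-a_m|\le6h_m$ at the end of Step 5. Resetting $a_m$ then gives
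\[
R_t\ge\frac{D_C(w,a_m)}{\lambda J}\ge\frac{C''(a_m)(2h_m)^2}{2\Gamma\lambda J}=\frac{8\theta U}J\ge N_t.
\]

Every charge is at most $kK/J^2$. Counting the last round and the failure of $G$, the final expectation in \eqref{eqn:total} is at most $kK/J^2+2kK/n^2$. Since $J^2=O(n)$, the right side of \eqref{eqn:total} is $O(kK/J^2)$.
\end{proof}

It remains to choose the blocks.

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
(a) If the loss is bounded, then the integer $M$ in Lemma~\ref{lem:packing} is at most some $M_0$ for all $T$. So $\eps(T)\ge(\ln T-2\ln M_0)/M_0$, which proves necessity.

Conversely, suppose that $\eps(t)\ge c\ln t$ for all $t\ge2^{r_0}$, where $c>0$ and $r_0\ge1$ is an integer. Publish the state $0$ and ignore the trades in rounds $t<2^{r_0}$. This reveals nothing and loses at most $2^{r_0}k$. For each $r\ge r_0$, run Algorithm~\ref{alg:multi} on the block $2^r\le t<2^{r+1}$, which has $J=2r$, always with
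\[
K=\max\{4,\ 128\Gamma^2/(c\ln2)\}.
\]
By Lemma~\ref{lem:privacy}, a trade in block $r$ has privacy loss at most $128\Gamma^2r/K\le c\ln2^r\le\eps(2^r)$. It can affect $y_1,\ldots,y_{t+1}$ only if $t\ge2^r$. Since $\eps$ is nondecreasing, the market maker is $\eps(t)$-differentially private.

As $W_T$ is nondecreasing, it suffices to bound it when $T$ ends a block. All blocks use the same $\lambda$, so the terms $\psi$ in Lemma~\ref{lem:loss} telescope, and $\psi(0)-\psi(w)\le B_0/\lambda$ for every $w$. Therefore
\[
W_T\le2^{r_0}k+\frac{B_0K}\theta+A_1kK\sum_{r\ge1}\frac1{4r^2},
\]
which is finite and independent of $T$.

(b) Run a single block with $n=T$ and $K=\max\{4,64\Gamma^2J/\eps\}$, and freeze the state afterwards. Lemmas~\ref{lem:privacy} and~\ref{lem:loss} give $\eps$-differential privacy and $W_T=O(K)=O(1+\ln T/\eps)$.

For the lower bound, Lemma~\ref{lem:packing} shows that either $M\eps\ge\frac15\ln T$ or $M\ge T^{2/5}$. In the second case, $M\eps\ge T^{1/15}\ge\frac1{15}\ln T$. In both cases
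\[
W_T\ge\frac{\sigma M}{48}\ge\frac\sigma{48}\max\Bigl\{1,\frac{\ln T}{15\eps}\Bigr\}.\qedhere
\]
\end{proof}

\section{Discussion}

For a single security priced by LMSR, we now know exactly which pure privacy guarantees are compatible with bounded loss. The condition is $\sum_te^{-2\eps(t)/3}<\infty$ for trade-independent noise, $\sum_te^{-\eps(t)}<\infty$ if in addition trades are in whole shares, and $\eps(t)=\Omega(\ln t)$ for unrestricted noise and trades. A constant $\eps$ is impossible in every case. Some change to the model, such as those made by \citet{FW18}, is therefore needed to obtain it.

The multiscale market maker does not keep its state close to the sum of the trades. Its price nevertheless responds to information. For regular $C$, the bound of Lemma~\ref{lem:profit} holds at every target $q^*$ with $\mu=C''(q^*)/(2\Gamma)$. If traders follow the target strategy, bounded loss then gives $\sum_t\E\min\{|y_t-q^*|,k\}^2<\infty$, so the price converges almost surely to their belief $C'(q^*)$. We have not optimized the constants, which are too large for practical use.

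Two questions remain. Theorem~\ref{thm:dep} concerns one security, and its extension to several must handle cost functions whose curvature differs greatly between directions. Also, our lower bounds for $\delta>0$ use privacy against traders who react to prices. We have not determined the threshold for trade-independent noise when $\delta>0$ and privacy is required only on fixed streams.

\newpage
\appendix
\section*{APPENDIX}
\setcounter{section}{1}

\subsection{Proofs Deferred from Section~\ref{sec:prelims}}

\begin{proof}[Proof of Lemma~\ref{lem:adaptive}]
Partition $\cS$ into finitely many sets on each of which both
\[
\x=(s_\tau(y_1,\ldots,y_\tau))_{\tau\le t}\quad\text{and}\quad\x'=(s'_\tau(y_1,\ldots,y_\tau))_{\tau\le t}
\]
are constant. Let $\cS_0$ be one such set. Along every output sequence in $\cS_0$, the strategy $\s$ supplies the inputs $\x$. So $\Pr_\s[\cS_0]$ and $\Pr_\x[\cS_0]$ are the same iterated integral. Likewise $\Pr_{\s'}[\cS_0]=\Pr_{\x'}[\cS_0]$. The streams $\x$ and $\x'$ differ in at most one round. Apply Definition~\ref{def:dp} and sum over the partition. The second claim follows by changing one round at a time.
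\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:svt}]
After the $f_i$ change, adding $\Delta$ to $\rho$ keeps every silent test silent. If test $\ell$ rang, then also adding $2\Delta$ to $\nu_\ell$ keeps it ringing. These translations change the joint density by a factor of at most $e^{3\Delta/\beta}$. The reverse comparison is symmetric.
\end{proof}

\subsection{Proofs Deferred from Section~\ref{sec:indep}}

\begin{proof}[Proof of Lemma~\ref{lem:profit}]
Let $p$ be an interior point of $\cP$ and let $F(q)=C(q)-p\cdot q$. Then
\[
F(q)\ge\max_{\om\in\Omega}(\om-p)\cdot q+C(0)-B_0,
\]
which tends to infinity with $|q|$. Choose $R$ such that $F>F(0)+1$ on the sphere $|q|=R$. On the ball $|q|\le R$, the function $F(q)-|q|^2/R^2$ then attains its minimum at an interior point $q^*$, where its gradient vanishes. Writing $D(u)=D_C(q^*+u,q^*)$, it follows that $D(u)\ge|u|^2/R^2$ for $|u|\le r$, where $r=\min\{k,R-|q^*|\}$. Since $D$ is convex and $D(0)=0$, for all $|u|\le k$ we have
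\[
D(u)\ge\frac krD\Bigl(\frac{ru}k\Bigr)\ge\mu|u|^2,\qquad\text{where }\mu=\frac r{kR^2}.
\]

Now write $y=q^*+\ell v$ with $\ell\ge0$ and $|v|=1$, and let $\ell'=\min\{\ell,k\}$. The profit in the statement equals $D(\ell v)-D((\ell-\ell')v)$. Increments of a convex function are nondecreasing, so this is at least $D(\ell'v)-D(0)\ge\mu\ell'^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $V_d$ be the volume of the unit ball and let $g(z)=e^{-|z|/k}/(d!\,V_dk^d)$. This is a density with second moment $d(d+1)k^2$, and $g(z)\le e^2g(z+v)$ for $|v|\le2k$. For $\gamma\in(0,1]$, let $h$ be the uniform density on the ball of radius $k\sqrt\gamma$, and let $f=(1-\gamma)h+\gamma g$. Then
\[
\gamma g\le f\le e\,d!\,\gamma^{-d/2}g.
\]
Hence $f(z)\le A_0\gamma^{-(d+2)/2}f(z+v)$ for $|v|\le2k$, where $A_0=e^3d!$. The second moment of $f$ is at most $\gamma k^2(1+d(d+1))$.

If $e^\eps\ge A_0$, take $f_\eps=f$ with $\gamma=(A_0e^{-\eps})^{2/(d+2)}$. In the remaining bounded range $\eps_0\le\eps<\ln A_0$, take the density proportional to $e^{-\eps_0|z|/(2k)}$ and enlarge $A$ as needed.
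\end{proof}

\subsection{Proofs Deferred from Section~\ref{sec:dep}}

\begin{proof}[Proof of Lemma~\ref{lem:invariants}]
(i) A release of level $i$ moves $w$ by at most $2\lambda Kk_i=h_i$, and $\sum_{i\ge j}h_i\le2h_j$.

(ii) The bound $|w-a_j|\le4h_j$ holds initially, and a round without releases changes neither $w$ nor the anchors. In a round with releases, the levels $j<m$ passed the test in Step 5 after the last release, and the levels $j\ge m$ are reset in Step 6. So the bound is preserved. By \eqref{eqn:gamma} it implies
\[
|p(w,\va)-C'(w)|\le4h_1\Gamma C''(w)\le\frac{kC''(w)}{2\Gamma}\le|C'(w\pm k/2)-C'(w)|.
\]
Since $C'$ is continuous and strictly increasing, the claims about $y_t$ follow.

(iii) Whenever an anchor $a_i$ with $i\le j$ is reset, level $j$ has just been released. So $a_1,\ldots,a_j$ are constant during the stated time. When the period starts, $a_i=w$ for all $i\ge j$. Thus every value that such an anchor takes during the stated time is the value of $w$ at the start of some round of the period. By (ii), these values are within $4h_j$ of $a_j$. By (i), within a round $w$ moves at most a further $2h_j$ up to and including the release of level $j$.
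\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Consider the transcript, over any finite number of complete blocks, that records the result of every alarm test and the value $X_j+\zeta$ in every release. The transcript determines $w$, the anchors, the periods, and the published states, without further reference to the trades. It therefore suffices to compare its densities under the two streams.

Fix a transcript. Each period uses its own threshold $\rho_j$, its own variables $\nu$, and its own $\zeta$. The density is thus a product with two factors for each period of each level. The first is the probability of the recorded alarm results, all of which are silent except possibly the last. The second is the Laplace density of the recorded release. Both depend on the stream only through the trades of that level in that period.

Suppose that the trade in round $\tau$ changes. For each level $j$, only the period containing $\tau$ is affected. Let $\Delta_jk_j$ be the absolute change in the contribution of round $\tau$ to $X_j$. The old and new trades each contribute to at most one level $j$, and by at most $k_j$, so $\sum_j\Delta_j\le2$. By Lemma~\ref{lem:svt}, the first factor for level $j$ changes by at most $e^{3\Delta_j/\beta}$. The second changes by at most $e^{\Delta_j/\beta}$. The whole density therefore changes by a factor of at most $e^{8/\beta}=\exp(64\Gamma^2J/K)$.
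\end{proof}

\end{document}
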